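# Constant Inertia with Variable Steps Can Fail for Every Bregman Kernel in 2-Uniformly Convex Spaces Arbitrarily Close to Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Summary**

We construct a 2-uniformly convex and uniformly smooth Banach space with the following property. For every finite-valued, strongly coercive Legendre function and every constant inertial parameter in $(0,1)$, the inertial Bregman proximal point method fails to converge to a solution, even weakly, on some solvable affine monotone inclusion. The step sizes in the example vary in a compact subinterval of $(0,\infty)$. A vanishing Halpern anchor does not prevent the failure. The Euclidean distortion of the $d$-dimensional subspaces can be made to grow as slowly as we please. This is optimal, because bounded distortion puts us in the setting of the Alvarez–Attouch theorem. We also characterize, by a linear inequality, the reflexive spaces that can be renormed to tolerate constant inertia.

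**KEYWORDS:** Inertial method, monotone inclusion problem, Bregman distance, 2-uniformly convex Banach space, renorming

## 1 | INTRODUCTION

Throughout, $E$ is a reflexive real Banach space of dimension at least two. A *kernel* on $E$ is a Legendre function $f:E\to\mathbb R$ such that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Both $f$ and its conjugate $f^*$ are then continuous, strictly convex and Gâteaux differentiable, with $\nabla f^*=(\nabla f)^{-1}$. Moreover, $f^*$ is bounded on bounded sets, and $f^*-\langle p,\cdot\rangle$ is coercive for each $p\in E$ (see [4]). The *Bregman distance* of $f$ is
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$
For a maximal monotone $B:E\to2^{E^*}$ and $\lambda>0$, the *resolvent* $J^B_\lambda=(\nabla f+\lambda B)^{-1}\nabla f$ is single-valued and everywhere defined (see [5]).

We write $e_d(E)$ for the supremum of the Banach–Mazur distances to Euclidean space of the subspaces of $E$ of dimension at most $d$. This sequence is bounded exactly when $E$ is isomorphic to a Hilbert space.

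In 1964, Polyak [17] introduced inertial extrapolation. For the inclusion $0\in Bx$, its Bregman form is
$$a_n=\nabla f^*\big(\nabla f(x_n)+\sigma(\nabla f(x_n)-\nabla f(x_{n-1}))\big),\qquad x_{n+1}=J^B_{\lambda_n}a_n. \tag{1}$$

**Definition 1.** A kernel *tolerates the inertia* $\sigma\in(0,1)$ if, whenever $B$ is maximal monotone with a zero and $\inf\lambda_n>0$, every sequence (1) is bounded and all its weak cluster points are zeros of $B$.

In 2001, Alvarez and Attouch [1] proved that in a Hilbert space, with $f=\frac12\|\cdot\|^2$ and $\sigma<1/3$, every such sequence converges weakly to a zero.

Zegeye et al. [20] combined the extrapolation in (1) with a Halpern anchor to treat split equality of monotone inclusion and $f$-fixed point problems in Banach spaces. Their theorem has two restrictions. The inertial parameter is reduced during the run, so that the inertial term is negligible beside the anchoring weight. In addition, both $f$ and $f^*$ are strongly convex, which forces $E$ to be isomorphic to a Hilbert space (Remark 1).

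The natural next class consists of the 2-uniformly convex and uniformly smooth spaces, such as $L^p$ with $1<p\le2$. There $\frac12\|\cdot\|^2$ has all the properties required in [20], except possibly a strongly convex conjugate. Since the kernel is ours to choose, we are led to the following question.

**Question 1.** Does every 2-uniformly convex and uniformly smooth space carry a kernel that tolerates some constant inertia? If not, how close to a Hilbert space must it be?

Theorem 1 shows that the first answer is no, and that no unbounded growth rate for $e_d(E)$ is slow enough. The counterexample uses variable steps, as Definition 1 and [1] allow. Theorem 2 determines which spaces have a tolerant kernel of the form $\frac12\|\cdot\|^2$ for an equivalent norm.

The obstruction is related to the symmetry coefficient of Bauschke, Bolte and Teboulle [3], which was studied for particular kernels by Kindermann [12] and by Nilsson and Giselsson [14]. Our construction borrows several ideas:

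- the rooted flows, and their analytic dependence on a parameter, are modelled on the representations of Pytlik and Szwarc [18];
- counting a fixed pattern along geodesics goes back to Brooks [7];
- partitioning by balls of a common random radius comes from [9].

Graphs of large girth were recently used to build a superreflexive space in [21], for a different problem.

## 2 | PRELIMINARIES

For $q\ge2$, we say that a norm satisfies $(S_q)$ if
$$\tfrac12\|x+h\|^2+\tfrac12\|x-h\|^2\le\|x\|^2+(q-1)\|h\|^2\quad\text{for all }x,h.$$
This property passes to subspaces, $\ell_2$-sums and $L^2$-integrals of norms.

Let $\varepsilon_i$ be independent random signs. A finite sequence $(h_i)$ is *predictable* if $h_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. For such a sequence, $(S_q)$ gives
$$\mathbb E\Big\|\sum\varepsilon_ih_i\Big\|^2\le(q-1)\,\mathbb E\sum\|h_i\|^2. \tag{2}$$

**Lemma 1.**

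(i) (Bonami [6]) In a Hilbert space, $\big(\frac12\|x+h\|^q+\frac12\|x-h\|^q\big)^{2/q}\le\|x\|^2+(q-1)\|h\|^2$ for $q\ge2$. Hence Hilbert-valued $\ell_q$ satisfies $(S_q)$.

(ii) (Burkholder [8]) For Hilbert-valued predictable $h_i$ and $q\ge2$, $\mathbb E\|\sum\varepsilon_ih_i\|^q\le(q-1)^q\,\mathbb E(\sum\|h_i\|^2)^{q/2}$.

(iii) (Ball, Carlen and Lieb [2]) A norm with modulus of smoothness at most $C_0t^2$ satisfies $(S_q)$ with $q$ depending only on $C_0$.

(iv) For each $d$ there is $q(d)\in(2,4]$ such that $(S_{q(d)})$ implies $e_d\le2$.

Part (iv) follows from compactness in the Banach–Mazur distance, since $(S_2)$ is equivalent to the parallelogram law. The next lemma is a form of Pisier's renorming theorem [15].

**Lemma 2.** Suppose that $\mathbb E\|\sum\varepsilon_ih_i\|\le C_0$ for all predictable sequences in $X$ with $\sum\|h_i\|^2\le1$ pointwise. Then $X$ has an equivalent norm satisfying $(S_q)$, where $q$ and the equivalence constants depend only on $C_0$.

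*Proof.* For an arbitrary predictable sequence, put $Z=\sum\varepsilon_ih_i$ and $s^2=\sum\|h_i\|^2$. Group the indices $i$ according to the interval $(4^{j-1},4^j]$ containing $\sum_{i'\le i}\|h_{i'}\|^2$. Applying the hypothesis conditionally to each group, we get
$$\mathbb E\|Z\|\le C_0\sum_{j\in\mathbb Z}2^j\,\mathbb P(s>2^{j-1})\le4C_0\,\mathbb Es\le4C_0^2+\mathbb Es^2 .$$
Let $G(x)=\sup(\mathbb E\|x+Z\|-\mathbb Es^2)$, the supremum being over all predictable sequences. Then $G$ is even, convex and 1-Lipschitz, and $\|x\|\le G(x)\le\|x\|+4C_0^2$. Concatenating sequences gives $G(x+h)+G(x-h)\le2G(x)+2\|h\|^2$. In particular, $G$ is differentiable.

Let $N$ be the gauge of $\{G\le8C_0^2\}$, and let $N(x)=1$. Then $\langle x,G'(x)\rangle\ge4C_0^2$. For $h\in\ker G'(x)$ we have $G(x+h)\le G(x)+2\|h\|^2$, so convexity along rays gives $N(x+h)\le1+\|h\|^2/(2C_0^2)$. Decomposing a general $h$ along $x$ and $\ker G'(x)$ shows that the modulus of smoothness of $N$ is $O(t^2)$, with a constant depending only on $C_0$. Now apply Lemma 1(iii). ∎

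**Lemma 3.** If a Banach space $X$ satisfies $(S_q)$, then $X^*$ has an equivalent norm that is 2-uniformly convex and uniformly smooth, and $e_d(X^*)=O(e_d(X))$.

*Proof.* By Enflo's theorem [10], $X$ has an equivalent uniformly convex norm $N$. We average as in [11]. The norms given by $N_j(x)^2=\inf_y\{N(y)^2+j\|x-y\|^2\}$ converge to $N$ uniformly on bounded sets, and
$$N_j(x+h)^2+N_j(x-h)^2\le2N_j(x)^2+2j(q-1)\|h\|^2 .$$
Hence $(\sum_j2^{-j}N_j^2)^{1/2}$ is uniformly convex and 2-uniformly smooth. Its dual norm has the required properties.

Since $X$ has type 2, it is $K$-convex [16] and $X^*$ has cotype 2. By $K$-convex duality, the type 2 constant of $X^*$ on $d$ vectors is $O(e_d(X))$. In dimension $d$, this number of vectors determines the type 2 constant up to an absolute factor [19]. Finally, the distance to Euclidean space is at most a constant times the product of the type 2 and cotype 2 constants [13]. ∎

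## 3 | MAIN RESULTS

We study (1) together with its anchored version.

**Assumptions**

- **(A1)** $f$ is a kernel on $E$.
- **(A2)** $\sigma\in(0,1)$, and $\{\alpha_n\}\subset[0,1)$ tends to $0$. The choice $\alpha_n\equiv0$ is allowed.
- **(A3)** $\psi:\mathbb N\to[1,\infty)$ is nondecreasing and unbounded.

**Algorithm 3.1**

**Initialization:** Choose $x_0,x_1\in E$ and positive steps $\lambda_n$.

**Step 1:** Compute $a_n$ as in (1).

**Step 2:** Compute $x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(J^B_{\lambda_n}a_n)\big)$, and return to Step 1.

**Remark 1.** If $f$ and $f^*$ are strongly convex, then $D_f(x+h,x)$ is comparable to $\|h\|^2$. Telescoping $\mathbb E\,D_f(\sum\varepsilon_ih_i,0)$ shows that $\mathbb E\|\sum\varepsilon_ih_i\|^2$ is comparable to $\sum\|h_i\|^2$. By Kwapień's theorem [13], $E$ is then isomorphic to a Hilbert space.

### 3.1 | A Necessary Condition

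For $c>0$, a differentiable convex function $g$ *satisfies* $(R_c)$ if
$$D_g(y-ch,y)\le D_g(y+h,y)\quad\text{for all }y,h.$$
By convexity, this implies $(R_{c'})$ for $0<c'<c$.

A *$c$-relaxation* is an operator $R=(1+c)P-cI$, where $P$ is a conditional expectation on a finite probability space. If $g$ satisfies $(R_c)$, then
$$\mathbb E\,g(Ru)\le\mathbb E\,g(u) \tag{3}$$
for every vector-valued $u$. Indeed, take $y=Pu$ and $h=u-Pu$, and note that the linear terms have mean zero.

**Lemma 4.** Assume (A1) and (A2), and suppose that $f^*$ violates $(R_c)$ for $c=\sigma/(1-\sigma)$. Then there are a continuous affine monotone mapping $B$ of rank two with a zero, a starting point $x_0=x_1$, and steps in a compact subinterval of $(0,\infty)$, such that the sequence generated by Algorithm 3.1 is bounded and has a weak cluster point outside $B^{-1}(0)$.

*Proof.* Choose $\xi,h\in E^*$ with $D_{f^*}(\xi+ch,\xi)>D_{f^*}(\xi-h,\xi)$. Choose $h'$ linearly independent of $h$, and $p\in E$ with
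$$\langle\nabla f^*(\xi)-p,h\rangle=0,\qquad\langle\nabla f^*(\xi)-p,h'\rangle=1 .$$
The mapping $Bx=\langle x-p,h\rangle h'-\langle x-p,h'\rangle h$ is monotone and vanishes at $p$.

Identify $\xi+\mathbb Rh+\mathbb Rh'$ with $\mathbb R^2$. The restriction $\Phi$ of $f^*-\langle p,\cdot\rangle$ to this plane is strictly convex, coercive and $C^1$. Put $F=(\partial_2\Phi,-\partial_1\Phi)$, which represents $-B\nabla f^*$, and put $y_0=(-1,0)$. Then
$$F(0)=(1,0),\qquad\Phi(c,0)>\Phi(y_0)>\Phi(0).$$
Start from $x_0=x_1=\nabla f^*(y_0)$, and write $y_n=\nabla f(x_n)$, $v_n=y_n-y_{n-1}$ and $z_n=y_n+cv_n$. The points $y_n$ stay in the plane, and
$$y_{n+1}=\alpha_ny_0+(1-\alpha_n)J_{\lambda_n}(y_n+\sigma v_n),$$
where $J_\lambda(a)$ is the unique solution $y$ of $y=a+\lambda F(y)$.

Since $F\perp\nabla\Phi$, convexity gives $\Phi(J_\lambda a)\le\Phi(a)$. Thus $J_\lambda(a)$ is bounded for bounded $a$, uniformly in $\lambda$. It follows that it is jointly continuous in $\lambda\ge0$ and $a$. As $\lambda\to\infty$, it tends to the minimizer of $\Phi$, uniformly for bounded $a$.

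Let $\mathcal C=\{\Phi=\Phi(y_0)\}$. Let $\mathcal N_\epsilon$ be the set of states $(y,v)$ with $|y-y_0|\le\epsilon$ and $|v|\le\epsilon$. We alternate two phases.

*Correction.* Let $\epsilon$ be small and $\bar\lambda$ large. Suppose that the state is in $\mathcal N_\epsilon$, the anchoring weights are at most $\epsilon$, and $0<\tau\le\epsilon$. Because $J_1(y_0)=0$, the two steps $(1,\tau)$ bring $z$ close to $(c,0)$, so $\Phi(z)>\Phi(y_0)$. The two steps $(\bar\lambda,\bar\lambda)$ bring $z$ close to the minimizer, so $\Phi(z)<\Phi(y_0)$. Some pair of steps on the segment between these two pairs therefore puts $z$ exactly on $\mathcal C$. The resulting velocity is bounded by a number $\bar v$ independent of $\tau$.

*Return.* Start with $z\in\mathcal C$ and $|v|\le\bar v$, and use the constant step $\tau$. Without the anchor,
$$z_{n+1}=z_n+\frac{\tau}{1-\sigma}F(y_{n+1}),\qquad v_{n+1}=\sigma v_n+\tau F(y_{n+1}).$$
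While $z$ stays near $\mathcal C$, the velocity after $j$ steps is at most $\sigma^j\bar v+O(\tau)$. Consider any sequence of such runs with $\tau\to0$, parametrized by the time $j\tau$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution of $\dot z=F(z)/(1-\sigma)$.

Such a solution conserves $\Phi$, so it runs around $\mathcal C$ in one direction with speed bounded below. It passes through $y_0$ during a fixed time interval $[1,T]$. We can therefore fix $\tau\le\epsilon$ so that every run enters $\mathcal N_{\epsilon/2}$ within $(T+1)/\tau$ steps. By compactness, the anchored run enters $\mathcal N_\epsilon$ once the weights are small enough.

Choose $n_0$ beyond which the weights are small enough for both phases. Before $n_0$, use positive steps so small that the state remains in $\mathcal N_\epsilon$. The resulting sequence is bounded and visits $\mathcal N_\epsilon$ infinitely often. For small $\epsilon$, $\|Bx_n\|$ is bounded below at these visits. As $B$ has finite rank, a weak cluster point along them is not a zero. ∎

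### 3.2 | The Construction

We now build spaces in which (3) cannot hold. Fix $c\in(0,1]$, $L\ge1$ and $\psi$ as in (A3). In this subsection, $C$ denotes absolute constants, independent of $c$, $L$ and $\psi$.

**Parameters.** They are chosen in the following order.

**(P1)** Take integers $b\ge3$ and $k\ge2$ such that
$$\kappa:=c-\frac{1+c}b>0,\qquad(1+\kappa)^k>2(k+1)+4k(1+\kappa).$$
Put $m=3(k-1)$ and $K^2=2mb^{m+1}$. Choose $d_1$ with $\psi(d_1)\ge K$.

**(P2)** For a large integer $\ell$, define $\eta$ by $\ell^\eta=K^2$, and put $q_0=2/(1-\eta)$. With $z=\zeta e^{-2/\ell}$, let
$$\beta(\zeta)=z^{k+1}\Big[\big((1+\kappa)z^2-\kappa\big)^k+(e^{1/\ell}-1)(1+\kappa)^kz^{2k}\Big].$$
Then $\beta(1)=1+\ell^{-1}[(1+\kappa)^k-2(k+1)-4k(1+\kappa)]+O(\ell^{-2})$. Fix $\ell$ so large that $\eta\le\frac12$, $q_0\le q(5^{d_1})$ and $\beta(1)>1$. Fix $N$ with $\beta(1)^N>L$.

**(P3)** Let $\Omega\subset\mathbb C$ be the convex hull of the discs $|\zeta|<\frac12$ and $|\zeta-1|<\frac1{2\ell}$. Let $\nu$ be the average of normalized area on $\Omega$ and the unit mass at $1$. Let $\mathcal H$ be the Hilbert space of analytic functions on $\Omega$ with finite $L^2(\nu)$ norm.

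Evaluation at $1$ has norm at most $\sqrt2$. By the identity theorem, the Taylor coefficients at $0$ span a dense subspace of $\mathcal H^*$. Hence there are $\phi\in\mathcal H^*$ and an integer $r_0\ge N(3k+1)$ with
$$\|\phi\|\le2,\qquad|\phi(\beta^N)|\ge L,\qquad\phi(\zeta^{r_0+1}\mathcal H)=0. \tag{4}$$

**(P4)** Put $\Theta=b^{r_0+1}$ and $M=4\Theta\sqrt{b\ell}$. Choose $d_2$ with $\psi(d_2)\ge M$, and put $q=q(5^{d_2})$. Choose $\tau\in(0,1)$ with
$$16b\ell\,\Theta^q(2b\tau)^{q-2}\le1, \tag{5}$$
and put $\Lambda=8\cdot5^{d_2}\ell/\tau^2$.

**(P5)** Choose integers $r_1\ge\ell+2r_0+6$ and $r_2$ with
$$8\ell M\sqrt\Lambda\,e^{-r_1/(9\ell)}\le1,\qquad r_2\ge5M^2\Lambda^2r_1. \tag{6}$$

For $\zeta\in\Omega$, put $\theta=1/\ell+|1-\zeta|$ and $\ell_\zeta=\lceil1/\theta\rceil\le\ell$. Then
$$|\zeta e^{-j/\ell}|\le e^{-1/(3\ell_\zeta)},\qquad|1-\zeta e^{-j/\ell}|\le6/\ell_\zeta\qquad(j=1,2). \tag{7}$$
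To check this, write $\zeta$ as a convex combination with weight $s$ on the first disc. Then $|\zeta|\le1+\frac1{2\ell}-\frac s2$ and $\theta\le\frac32(\frac1\ell+s)$, while $1/\ell_\zeta\le\theta\le3/\ell_\zeta$.

**The graph.** Let $\Gamma$ be cyclic of order $b$, and let $t$ generate an infinite cyclic group. For a finite quotient $V$ of the free product $\Gamma*\langle t\rangle$, form a graph whose vertex set $\mathcal V$ consists of the points $v\in V$ and the cosets $v\Gamma$. We call the cosets *hubs*. Join $v$ to $vt$ and to $v\Gamma$. All degrees are at most $b$.

A cycle gives a nontrivial reduced word in the kernel of the quotient map. The free product is residually finite, so we may choose $V$ with girth greater than $100r_2$. Every ball $\mathsf B(o,r)$ with $r\le25r_2$ is then an isometrically embedded tree.

A *site* is a vertex or an edge. The distance between two sites is the least distance between their vertices. For $\mathcal H$-valued functions on sites or vertices, $\|\cdot\|_p$ is the $\ell_p(\mathcal H)$ norm.

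**Flows.** For a scalar function $w$ on the sites and an integer $1\le l\le\ell$, put
$$\|w\|_{(l)}^2=\sum_{v\in\mathcal V}|w(v)|^2+\frac1l\sup_\omega\sum_{\text{edges }e}\omega(e)^\eta|w(e)|^2 .$$
The supremum is over the *admissible* weights: those $\omega\ge0$ whose sum along every path of at most $l$ edges is at most $l$. Let $\mathcal F$ be the space of $\mathcal H$-valued functions on the sites, with
$$\|w\|_{\mathcal F}^2=\int\|w(\cdot)(\zeta)\|^2_{(\ell_\zeta)}\,d\nu(\zeta).$$
The purpose of this norm is to make the edges hanging off a path much more expensive than the path itself.

A *flow rooted at $o$* is an element of $\mathcal F$ supported on $o$ and the edges of $\mathsf B(o,5r_2)$. For such an edge $e$, let $e^-$ be the endpoint nearer to $o$ and $e^+$ the other one. Put $z_o(e)=\zeta e^{-1/\ell}$ if the geodesic from $o$ to $e^+$ ends with a path of $m$ edges containing $k$ hubs. Otherwise put $z_o(e)=\zeta e^{-2/\ell}$. Define
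$$\partial_ow=w(o)\mathbf 1_o+\sum_ew(e)\big(\mathbf 1_{e^+}-z_o(e)\mathbf 1_{e^-}\big).$$
This is a bijection onto the $\mathcal H$-valued functions on the ball. The flow $\partial_o^{-1}(\varphi\mathbf 1_y)$ runs from $y$ to $o$. It starts with the value $\varphi$ and is multiplied by $z_o(e)$ after each edge $e$. By (7), its modulus at a site $s$ is at most
$$e^{-\operatorname{dist}(s,y)/(3\ell_\zeta)}|\varphi(\zeta)|. \tag{8}$$
We write $\|x\|_o=\|\partial_o^{-1}x\|_{\mathcal F}$.

**Lemma 5.**

(i) $\mathcal F$ satisfies $(S_{q_0})$ and is $K$-isomorphic to a Hilbert space.

(ii) $\ell^{-1/2}\|w\|_2\le\|w\|_{\mathcal F}\le\|w\|_2$, and deleting coordinates does not increase the norm.

(iii) If the $w_j$ have disjoint supports, then $\|\sum w_j\|_{\mathcal F}^2\le\sum\|w_j\|_{\mathcal F}^2$. Equality holds if the supports are at mutual distance at least $\ell$.

*Proof.* If $\omega_+$ and $\omega_-$ are admissible, so is their average $\omega$. Hölder's inequality and Lemma 1(i) give
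$$\tfrac12\omega_+^\eta|w+h|^2+\tfrac12\omega_-^\eta|w-h|^2\le\omega^\eta\big(|w|^2+(q_0-1)|h|^2\big).$$
This proves $(S_{q_0})$. The weight $1$ is admissible and every admissible weight is at most $l$, which gives the rest of (i) and (ii). The inequality in (iii) is immediate. For equality, add admissible weights carried by the separate supports; no path of at most $\ell$ edges contains edges from two of them. ∎

By (7), the norm of $\partial_ow(v)$ is at most the sum of $\|w(s)\|$ over the sites $s$ containing $v$, and there are at most $b+1$ of these. Hence
$$\|\partial_ow\|_2\le2\sqrt b\,\|w\|_2\le2\sqrt{b\ell}\,\|w\|_{\mathcal F}. \tag{9}$$

The next lemma is the key estimate. Its constant does not depend on the length $m$ of the pattern.

**Lemma 6.** If $\operatorname{dist}(o,o')\le2r_2$ and $x$ is supported in $\mathsf B(o,r_2)$, then $\|x\|_{o'}\le C\|x\|_o$.

*Proof.* It suffices to argue for fixed $\zeta$. Put $l=\ell_\zeta$, $\|\cdot\|=\|\cdot\|_{(l)}$ and $w=\partial_o^{-1}x$. Let $\mathsf P$ be the geodesic $o'=v_0,v_1,\dots,v_J=o$.

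For a function $y$, let $\mu_j(y)$ be the sum of $|y(v)|$ over the vertices $v$ whose nearest point on $\mathsf P$ is $v_j$. Split the indices into consecutive blocks $I$ of length $l$. We claim that the part of $\partial_{o'}^{-1}y$ on the sites of $\mathsf P$ has squared norm at most
$$C\sum_I\Big(\sum_{j\in I}\mu_j(y)\Big)^2\le Cl\sum_j\mu_j(y)^2. \tag{10}$$
By (8), its $j$-th coordinate is at most $\sum_{i\ge j}e^{-(i-j)/(3l)}\mu_i(y)$, the root being coordinate $0$. The block maxima are thus dominated by a convolution of the block sums with a fixed geometric sequence. By concavity, $l^{-1}\sum\omega(e)^\eta\le1$ on each block for every admissible $\omega$. This proves (10), and in particular $\|\partial_{o'}^{-1}\mathbf 1_o\|\le C$.

Let $\mathsf Q$ consist of the edges outside $\mathsf P$ whose endpoints are within distance $m$ of $\mathsf P$. At most $b^{m+1}$ of them hang from each $v_j$. A path of at most $l$ edges contains at most $2m$ of them, so $\frac l{2m}\mathbf 1_{\mathsf Q}$ is admissible. Therefore
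$$\sum_{e\in\mathsf Q}|w(e)|^2\le2m\,l^{1-\eta}\|w\|^2. \tag{11}$$

Changing the root reverses the edges of $\mathsf P$. It changes the multipliers on $\mathsf Q$ by at most $1/\ell$, and affects no other edge. Let $\tilde w$ be the edge part of $w$ with its sign reversed on $\mathsf P$. Then
$$x=\partial_{o'}\tilde w+w(o)\mathbf 1_o+y'+y'',$$
where, with endpoints named relative to $o$,
$$y'=\sum_{e\in\mathsf P}w(e)\big[(1-z_{o'}(e))\mathbf 1_{e^+}+(1-z_o(e))\mathbf 1_{e^-}\big],\qquad y''=\sum_{e\in\mathsf Q}w(e)\big(z_{o'}(e)-z_o(e)\big)\mathbf 1_{e^-}.$$
The first two terms have flows of norm at most $C\|w\|$. By (7),
$$l\sum_j\mu_j(y')^2\le\frac Cl\sum_e|w(e)|^2\le C\|w\|^2 .$$
By the Cauchy–Schwarz inequality, (11) and $2mb^{m+1}=\ell^\eta$,
$$\sum_j\mu_j(y'')^2\le\ell^{\eta-2}l^{1-\eta}\|w\|^2\le l^{-1}\|w\|^2 .$$
Thus (10) bounds the flows of $y'$ and $y''$ on $\mathsf P$.

Off $\mathsf P$, only $y''$ contributes. Its flow lies on $\mathsf Q$ and is at most $\mu_j(y'')$ on the edges hanging from $v_j$. Its squared norm is therefore at most
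$$l^{\eta-1}b^{m+1}\sum_j\mu_j(y'')^2\le b^{m+1}\ell^{\eta-2}\|w\|^2\le\|w\|^2. \qquad ∎$$

**The space.** Let $Z$ be $\mathcal H^{\mathcal V}$ with the norm
$$\|x\|_Z^2=\frac1{b\ell}\|x\|_2^2+\Theta^2\|x\|_q^2 .$$
It satisfies $(S_q)$.

An *atom* is a finite sum $\sum_j\partial_{o_j}w_j$, where $w_j$ is a flow rooted at $o_j$ and supported in $\mathsf B(o_j,r_2)$, and the supports are at mutual distance at least $r_1$. Its *cost* is $(\sum_j\|w_j\|_{\mathcal F}^2)^{1/2}$.

Let $X$ be $\mathcal H^{\mathcal V}$, regarded as a real space, with the norm
$$\|x\|_X=\inf\Big\{\|y\|_Z+\sum_i\operatorname{cost}(\mathsf a_i):\ x=y+\sum_i\mathsf a_i,\text{ with finitely many atoms }\mathsf a_i\Big\}.$$
By (9),
$$\|x\|_X\le\|x\|_Z\le2\Theta\|x\|_2\le M\|x\|_X. \tag{12}$$

**Lemma 7.** Let $x_j$ be supported in $\mathsf B(o_j,r_2)$, with at most $\Lambda$ vertices in all the supports together. Put $\Sigma^2=\sum_j\|x_j\|_{o_j}^2$.

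(i) If all the roots equal $o$ and the supports are at mutual distance at least $r_1$, then $\|\sum x_j\|_o\le2\Sigma$.

(ii) If the supports are at mutual distance at least $2r_1$, then $\|\sum x_j\|_X\le2\Sigma$.

*Proof.* Write $\partial_{o_j}^{-1}x_j=w_j'+w_j''$, where $w_j'$ is the part at distance less than $r_1/3$ from the support of $x_j$. By (8), (9) and (6),
$$\sum_j\|w_j''\|_1\le4\ell e^{-r_1/(9\ell)}\sum_j\|x_j\|_1\le8\ell e^{-r_1/(9\ell)}\sqrt{\Lambda b\ell}\;\Sigma\le\frac\Sigma{4\Theta}.$$
In (i), the $w_j'$ have disjoint supports, and Lemma 5 applies. In (ii), they define an atom of cost at most $\Sigma$. The remainder has $Z$-norm at most $4\Theta\sum_j\|w_j''\|_1\le\Sigma$. ∎

Consider an ordered list $p_1,p_2,\dots$ of at most $\Lambda$ distinct vertices. Call $r\in\{1,\dots,r_2\}$ *good* for the list if $|\operatorname{dist}(p_i,p_j)-r|>2r_1$ for all $i,j$. By (6), the proportion of radii that are not good is at most $M^{-2}$.

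Fix a good $r$. Assign each listed vertex to the first $p_j$ within distance $r$ of it, and let $\mathsf C_j$ be the set assigned to $p_j$. Listed vertices at distance at most $2r_1$ receive the same assignment.

Put $Y=\ell_2(\mathcal V;\mathcal F)$. For $x$ supported on the list, let $\mathcal Lx\in Y$ have the entry $\partial_{p_j}^{-1}(x\mathbf 1_{\mathsf C_j})$ at $p_j$, and zero entries elsewhere. The map $\mathcal L$ is linear, and *appending vertices to the list does not change $\mathcal Lx$*.

**Lemma 8.** For $x$ supported on the list, $\|x\|_X\le2\|\mathcal Lx\|_Y$. If $x$ is an atom whose flows use only sites with all their vertices listed, then $\|\mathcal Lx\|_Y\le C\operatorname{cost}(x)$.

*Proof.* The first assertion is Lemma 7(ii).

For the second, write $x=\sum_i\partial_{o_i}w_i$. Each site used by $w_i$ lies in a single set $\mathsf C_j$. Let $w_{ij}$ be the part of $w_i$ in $\mathsf C_j$, so that $x\mathbf 1_{\mathsf C_j}=\sum_i\partial_{o_i}w_{ij}$. If $w_{ij}\ne0$, then $\operatorname{dist}(o_i,p_j)\le2r_2$. Lemmas 7(i), 6 and 5(iii), in this order, give
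$$\|\mathcal Lx\|_Y^2\le4\sum_{i,j}\|\partial_{o_i}w_{ij}\|_{p_j}^2\le C\sum_{i,j}\|w_{ij}\|_{\mathcal F}^2=C\sum_i\|w_i\|_{\mathcal F}^2. \qquad ∎$$

**Proposition 1.** Give $V$ the uniform measure. The space $X$ has the following properties.

(a) There are $u:V\to X$ and a product $\Pi$ of $c$-relaxations and permutations of $V$ such that $\|u(v)\|_X\le1$ and $\|\Pi u(v)\|_X\ge L/C$ for all $v$.

(b) $\mathbb E\|\sum\varepsilon_ih_i\|_X\le C$ for all predictable sequences with $\sum\|h_i\|_X^2\le1$ pointwise.

(c) $e_d(X)\le C\psi(d)$ for all $d$.

*Proof of (a).* Let $u(v)=\mathbf 1_v$, an atom of cost $1$. Let $P$ average over the cosets $v\Gamma$, and put
$$R=(1+c)P-cI,\qquad Uu(v)=u(vt),\qquad\Pi=\big((RU)^kU\big)^N .$$
Define
$$\Psi_v(x)=\phi\Big(\sum_{y\in\mathsf B(v,r_0)}x(y)\prod_{e\in[v,y]}z_v(e)\Big),$$
where $[v,y]$ is the geodesic. Clearly $|\Psi_v(x)|\le2\Theta\|x\|_\infty\le2\|x\|_Z$.

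If $x$ is an atom, at most one of its flows meets $\mathsf B(v,r_0)$. Keep only the sites of that flow which meet this ball, and call the resulting vector $x'$. By (4), $\Psi_v(x)=\phi\big((\partial_v^{-1}x')(v)\big)$. Lemma 6 bounds this by $C\operatorname{cost}(x)$. Hence $|\Psi_v(x)|\le C\|x\|_X$ for all $x$.

In $R$, the identity of $\Gamma$ has coefficient $-\kappa$, and the other elements have total coefficient $1+\kappa$. Expanding $\Pi u(v)$ gives words consisting of $N$ blocks $\gamma_1t\cdots\gamma_kt\,t$ with $\gamma_i\in\Gamma$. Each word traces a geodesic of length at most $r_0$. A letter $t$ contributes one edge, and a letter $\gamma_i\ne1$ contributes two edges through a hub.

Hubs on this geodesic are at least three edges apart, and at least four apart if they belong to different blocks. The multiplier $\zeta e^{-1/\ell}$ therefore occurs once in each block whose $k$ letters $\gamma_i$ are all nontrivial, and nowhere else. Summing over a block gives $\beta$. Thus $\Psi_v(\Pi u(v))=\phi(\beta^N)$, and (4) proves (a).

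*Proof of (b).* Choose, predictably, a representation of $h_i$ as $y_i$ plus atoms, with $\|y_i\|_Z$ and the costs adding up to at most $2\|h_i\|_X$. For a site $s$, let $g_i(s)$ be the sum of $\|w(s)\|$ over all flows $w$ in this representation. Then $\|g_i\|_2\le2\sqrt\ell\,\|h_i\|_X$. The sets
$$S_i=\Big\{s:\sum_{i'\le i}g_{i'}(s)^2>\tau^2\Big\}$$
are increasing and predictable, and each has at most $4\ell/\tau^2$ sites. List their vertices in order of appearance, breaking ties by a fixed rule.

By averaging over the radii, there is a deterministic $r$ that is good for the final list with probability at least $1-M^{-2}$. Let $\chi_i=1$ if $r$ is good for the list at time $i$, and $\chi_i=0$ otherwise. This sequence is predictable and nonincreasing. By (2) and (12),
$$\mathbb E\Big\|\sum(1-\chi_i)\varepsilon_ih_i\Big\|_Z^2\le3M^2\cdot M^{-2}=3 .$$

Now write $h_i=y_i+y_i'+x_i$. Here $x_i$ is obtained by restricting every flow to $S_i$, and $y_i'$ by restricting every flow to its complement. By (2), $\mathbb E\|\sum\chi_i\varepsilon_iy_i\|_Z^2\le12$.

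For every site $s$, the sum of $g_i(s)^2$ over the times with $s\notin S_i$ is at most $\tau^2$. The square function $\mathsf s(v)=(\sum_i\|y_i'(v)\|^2)^{1/2}$ therefore satisfies
$$\|\mathsf s\|_\infty\le2b\tau,\qquad\|\mathsf s\|_2^2\le16b\ell. \tag{13}$$
By (5), $\Theta\|\mathsf s\|_q\le1$. Applying Lemma 1(ii) at each vertex gives $\mathbb E\|\sum\chi_i\varepsilon_iy_i'\|_Z\le C$.

Finally, $\chi_i\mathcal Lx_i$ is predictable, because later additions to the list do not change it. Its norm is at most $C\|h_i\|_X$ by Lemma 8. Apply the first part of that lemma to the last list for which $r$ is good, and then (2) in $Y$:
$$\mathbb E\Big\|\sum\chi_i\varepsilon_ix_i\Big\|_X^2\le4\,\mathbb E\Big\|\sum\varepsilon_i\chi_i\mathcal Lx_i\Big\|_Y^2\le C .$$
These four estimates prove (b).

*Proof of (c).* For $d\ge d_2$, (12) gives $e_d(X)\le M\le\psi(d)$.

Let $d<d_2$, and let $W\subset X$ have dimension at most $d$. Choose a $\frac12$-net $\{h_i\}$ of its unit sphere with at most $5^d$ points. Define $g_i$ as above, and put $S=\{s:\max_ig_i(s)>\tau\}$. This set has at most $\Lambda$ vertices, so some radius is good for it.

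Restriction to $S$ gives $h_i=x_i+(y_i+y_i')$ with $\|\mathcal Lx_i\|_Y\le C$. Each $y_i'$ satisfies the bounds (13), so $\|y_i+y_i'\|_Z\le C$. The map $(\mathcal Lx,y)\mapsto x+y$ has norm at most $\sqrt5$ from a subspace of $Y\oplus_2Z$ into $X$. Hence $W$ is $C$-isomorphic to a quotient of the span of the vectors $(\mathcal Lx_i,y_i+y_i')$. Its distance to Euclidean space is at most $C\max\{e_{5^d}(Y),e_{5^d}(Z)\}$.

By the choice of $q$, $e_{5^d}(Z)\le2$. By Lemma 5(i), $e_{5^d}(Y)\le2$ if $d\le d_1$, and $e_{5^d}(Y)\le K\le\psi(d)$ otherwise. ∎

### 3.3 | The Main Theorems

**Theorem 1.** Let $\psi$ satisfy (A3). There is a separable, 2-uniformly convex and uniformly smooth Banach space $E$, with $e_d(E)=O(\psi(d))$, that has the following property.

For every $f$, $\sigma$ and $\{\alpha_n\}$ satisfying (A1) and (A2), there are a continuous affine monotone mapping $B$ of rank two with a zero, a starting point $x_0=x_1$, and steps in a compact subinterval of $(0,\infty)$, such that the sequence generated by Algorithm 3.1 has a weak cluster point outside $B^{-1}(0)$.

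In particular, no kernel on $E$ tolerates any inertia $\sigma\in(0,1)$.

*Proof.* Apply Proposition 1 with $c=1/i$ and $L=i$ to obtain $X_i$, $u_i$ and $\Pi_i$. By Lemma 2, we may renorm the $X_i$ with absolute equivalence constants so that they all satisfy the same condition $(S_q)$. Their $\ell_2$-sum $X$ satisfies it too. A subspace of $X$ lies in the $\ell_2$-sum of its coordinate projections, so $e_d(X)=O(\psi(d))$. Let $E=X^*$, with the norm supplied by Lemma 3.

Let $f$ be a kernel on $E$, so that $f^*$ is defined on $X$. If $f^*$ satisfied $(R_c)$ for some $c>0$, then (3) would give
$$\min_vf^*(\Pi_iu_i(v))\le\max_vf^*(u_i(v))\qquad(i\ge1/c).$$
The right side is bounded in $i$. The left side tends to infinity, by coercivity and Proposition 1(a). Thus $f^*$ violates every $(R_c)$, and Lemma 4 applies. ∎

For kernels given by norms, the obstruction just used is the only one.

**Theorem 2.** For a reflexive space $E$ of dimension at least two, the following are equivalent.

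(i) For some equivalent norm, $\frac12\|\cdot\|^2$ is a kernel that tolerates some $\sigma\in(0,1)$.

(ii) For some $c>0$, the finite products of $c$-relaxations, over all finite probability spaces, are uniformly bounded on $L^2(E)$.

If (ii) holds, the norm can be chosen to tolerate every $\sigma\in(0,c/(2+c))$.

*Proof.* Conditional expectations are self-adjoint, so (ii) is equivalent to the same statement for $E^*$. Lemma 4 and (3) then show that (i) implies (ii). Conversely, let $K_0\ge1$ bound the products on $L^2(E^*)$.

*Construction of the norm.* Let $\mu$ be a finitely supported positive measure on $E^*$ with barycenter $y$. For $s\in\{0,c\}$, let $\mu^s$ be its image under $x\mapsto y-s(x-y)$. Consider the convex cone of finite sums $\pi=\sum_i(\mu_i-\mu_i^{s_i})$.

Put $\chi=\sum_i\mu_i$. The operations $\mu_i\mapsto\mu_i^{s_i}$ turn $\chi+\pi^+$ into $\chi+\pi^-$. Repeating them turns $\chi+n\pi^+$ into $\chi+n\pi^-$. After finitely many subdivisions of atoms, each operation is an operator $(1+s)P-sI$, where $P$ averages on one set and is the identity elsewhere. Since $P$ is a convex combination of $I$ and a $c$-relaxation, the product has norm at most $K_0$. Letting $n\to\infty$ gives
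$$\int\|x\|^2d\pi^-\le K_0^2\int\|x\|^2d\pi^+ .$$

The functions $G$ with $\|x\|^2\le G(x)\le K_0^2\|x\|^2$ form a convex set that is compact for pointwise convergence. By the minimax theorem, one of them has $\int G\,d\pi\ge0$ for every $\pi$ in the cone. The set of all such $G$ is invariant under the commuting maps $G\mapsto t^{-2}G(t\,\cdot)$, $t\ne0$. The Markov–Kakutani theorem gives a common fixed point $G$. It is convex, by the case $s=0$, so it is the square of an equivalent norm.

*Regularity.* Restrict $G$ to a line, and let $y$ be a point where the restriction is differentiable. Apply the case $s=c$ to masses $\epsilon$ at $y+h$ and $1-\epsilon$ at $y-\epsilon h/(1-\epsilon)$. Letting $\epsilon\to0$ gives $(R_c)$ at $y$ along this line.

Consequently, for almost every interval, concentric enlargement by the factor $1+c$ multiplies its mass under $G''$ by at most $1+4/c$. So $G''$ is a nonzero doubling measure, with a constant independent of the line. It has no atoms and has full support. Hence $G$ is Gâteaux differentiable and strictly convex, and satisfies $(R_c)$.

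For $x,y$ in a bounded set, a concentric interval of fixed large length on their line has mass at least one, since $G$ grows quadratically. Doubling then bounds the mass of the middle half of $[x,y]$ from below in terms of $\|x-y\|$. Thus $D_G(x,y)\to0$ forces $\|x-y\|\to0$ on bounded sets. Let $f$ be the kernel with $f^*=G/2$.

*Convergence.* Let $s=\sigma/(1-\sigma)<c/2$, and let $\{x_n\}$ follow (1). Put $\xi_n=\nabla f(x_n)$, $v_n=\xi_n-\xi_{n-1}$ and
$$\Delta_n=D_f(x_n,x_{n-1})=D_{f^*}(\xi_{n-1},\xi_n).$$
The Fenchel–Young inequality and $(R_c)$ give, for every $z\in E$,
$$c\langle z-x_n,v_n\rangle\le D_f(z,x_n)+D_{f^*}(\xi_n+cv_n,\xi_n)\le D_f(z,x_n)+\Delta_n. \tag{14}$$
For a zero $p$ of $B$, it follows that
$$W_n:=D_f(p,x_n)+s\langle x_n-p,v_n\rangle+\tfrac sc\Delta_n\ge\big(1-\tfrac sc\big)D_f(p,x_n).$$
Monotonicity gives $\langle x_{n+1}-p,(1+s)v_{n+1}-sv_n\rangle\le0$. By the three-point identity and (14),
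$$W_{n+1}-W_n\le-\Delta_{n+1}+s\langle x_{n+1}-x_n,v_n\rangle+\tfrac sc(\Delta_{n+1}-\Delta_n)\le-\big(1-\tfrac{2s}c\big)\Delta_{n+1}.$$
Hence $\{x_n\}$ is bounded, $\Delta_n\to0$ and $v_n\to0$. The elements $(\sigma v_n-v_{n+1})/\lambda_n\in Bx_{n+1}$ tend to zero in norm. By maximal monotonicity, every weak cluster point is a zero. ∎

## 4 | APPLICATION

### 4.1 | The Exact Borderline

**Corollary 1.** Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing. Every 2-uniformly convex and uniformly smooth space with $e_d=O(\psi(d))$ has a kernel tolerating some constant inertia if and only if $\psi$ is bounded.

*Proof.* If $\psi$ is bounded, use an equivalent Hilbert norm and [1]. Otherwise apply Theorem 1. ∎

### 4.2 | Split Equality of Monotone Inclusion and $f$-Fixed Point Problems

In the notation of [20], this problem asks for $(p,q)$ with
$$0\in(A+B)p,\quad Tp=\nabla f(p),\quad0\in(C+D)q,\quad Gq=\nabla g(q),\quad Sp=Kq .$$

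**Corollary 2.** Let $E_1=E_2=E_3$ be the space of Theorem 1, and let $f=g$ be any kernel. Run Steps 1–5 of the algorithm of [20] with a constant inertia $\sigma\in(0,1)$ and any anchoring weights in $(0,1)$ tending to zero. For some solvable problem, some starting and anchor points, and some steps in a compact subinterval of $(0,\infty)$, the iterates do not converge weakly to a solution.

*Proof.* Take $S=K=I$, $A=C=0$, $T=G=\nabla f$ and $D=B$. Use the data of Theorem 1 in both components. The components remain equal, so the coupling step vanishes and each follows Algorithm 3.1. ∎

This does not contradict [20], whose assumptions on the kernel, the inertia and the steps exclude the example.

### 4.3 | Symmetry of Bregman Distances

The symmetry coefficient $\inf_{x\ne y}D_f(x,y)/D_f(y,x)$ determines how far the step can be enlarged in the method of [3].

**Corollary 3.** On the space of Theorem 1, every kernel has symmetry coefficient zero.

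*Proof.* Otherwise $D_{f^*}(x,y)\le\gamma D_{f^*}(y,x)$ for some $\gamma\ge1$ and all $x,y$. Put $c=1/(\gamma(1+\gamma))$. Since $f^*$ violates $(R_c)$, some function $\varphi(t)=D_{f^*}(y+th,y)$ has $\varphi(-t)=\varphi(1)>0$ for a number $t\in(0,c)$.

Comparing the two Bregman distances between $0$ and $1$ gives $\varphi'(1)\le(1+\gamma)\varphi(1)$. Comparing them between $-t$ and $1$ gives $-\varphi'(-t)\le\gamma\varphi'(1)$. By convexity, $-\varphi'(-t)\ge\varphi(1)/t$. Hence $t\ge c$, a contradiction. ∎

## 5 | CONCLUSION

We showed that 2-uniform convexity and uniform smoothness do not guarantee a kernel for which the proximal point method with variable steps tolerates constant inertia. This remains true under any unbounded restriction on the growth of Euclidean distortion. For kernels given by norms, the exact requirement is uniform boundedness of products of over-relaxed conditional expectations.

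The counterexample uses oscillating steps and extrapolation in the dual space. We have not determined whether failure for every kernel can also occur with a constant step size, or with extrapolation in the primal space.
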